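# Graph Reconstruction without Coins in the Congested Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the congested clique, each of $n$ nodes holds one row of the adjacency matrix of a graph $G$. Local computation is free, and an algorithm with $R$ rounds and $b$-bit messages has cost $Rb$. To reconstruct a class $\mathcal G$ is to make every node learn $G$ whenever $G\in\mathcal G$. In the strong version, all other inputs must also be rejected. Montealegre, Perez-Salazar, Rapaport and Todinca showed that the cost is governed by $L=\log|\mathcal G_n|$ when a node may send different messages on different links. We ask what each individual class costs when nodes can only broadcast, and how many rounds are needed to reach that cost without randomness.

The answer depends on a counting parameter $\rho$, the local entropy of the class. Every broadcast algorithm has cost at least $\rho-1$, and a deterministic one achieves $\rho+O(\log n)$. With $R$ deterministic broadcast rounds, bandwidth $O(\rho+L^{1/(R+1)}+\log n)$ suffices, and for $R\ge2$ this includes the strong version. The bound is tight for every fixed $R$. We give an explicit class that is reconstructed in one randomized round with bandwidth $O(\log n)$, while $R$ deterministic broadcast rounds need bandwidth $\Theta((n\log n)^{1/(R+1)})$.

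We also show that the coins cannot be removed from the two main algorithms of Montealegre et al. Without the broadcast restriction, deterministic two-round strong reconstruction has worst-case bandwidth $\Theta((L^2/n)^{1/3})$ for $\sqrt n\log^2n\le L\le n^2$. This answers a question of theirs in the negative. Finally, for some hereditary class with $L=O(n\log n)$, deterministic one-round strong reconstruction needs bandwidth $\Omega(\sqrt n\log n)$.

## 1 Introduction

The *congested clique* [10] consists of $n$ nodes, numbered $1,\dots,n$, any two of which share a link. The input is a graph $G$ on $[n]$, and node $v$ is given the row $G_v\in\{0,1\}^n$ of its adjacency matrix. In each synchronous round, each node puts a $b$-bit message on each of its links. In the *unicast* model these messages may differ, and in the *broadcast* model they must coincide. We call $b$ the *bandwidth*, and an $R$-round algorithm has *cost* $Rb$. Local computation is unrestricted.

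Let $\mathcal G$ be a set of labeled graphs, let $\mathcal G_n$ consist of its members on $[n]$, and put $L=\log|\mathcal G_n|$. Montealegre, Perez-Salazar, Rapaport and Todinca [11] introduced two problems.

> **$\mathcal G$-Weak-Rec.** *Input:* a graph $G\in\mathcal G$. *Output, at every node:* $G$.

> **$\mathcal G$-Strong-Rec.** *Input:* any graph $G$. *Output, at every node:* $G$ if $G\in\mathcal G$, and *reject* otherwise.

They proved that in the unicast model both problems can be solved with bandwidth $O(L/n+\log n)$, which is essentially optimal. The weak problem takes two deterministic rounds. The strong problem takes two randomized rounds or three deterministic ones. So in that model, one extra round replaces the coins.

In the broadcast model, $L$ no longer determines the cost. Forests have $L=\Theta(n\log n)$ and cost $O(\log n)$ [3], whereas a class with $L=O(n)$ can cost $\Omega(\sqrt n)$, with or without coins [11]. Worst-case bounds in terms of $L$ therefore cannot show what randomness contributes for a given class. This leads to our question.

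> *If a class can be reconstructed cheaply by broadcast using coins, can it be reconstructed as cheaply without them? If so, how many rounds does it take?*

For decision problems there is no such derandomization, as equality testing shows. For reconstruction we show that there is one, but that no constant number of rounds suffices.

### 1.1 Our Results

Let $\mathcal F$ be a set of graphs on $[n]$. For $G\in\mathcal F$ and $S\subseteq[n]$, let
$$\mathcal F(G,S)=\{H\in\mathcal F: H_v=G_v\text{ for all }v\notin S\}.$$
These are the members of $\mathcal F$ obtained from $G$ by changing only pairs inside $S$. The *local entropy* of $\mathcal F$ is
$$\rho(\mathcal F)=\max_{G\in\mathcal F,\ S\neq\emptyset}\frac{\log|\mathcal F(G,S)|}{|S|}.$$
We write $\rho$ for $\rho(\mathcal G_n)$.

In Section 3 we determine the broadcast cost of every set of graphs up to an additive $O(\log n)$. Known arguments give a lower bound of $\rho-1$ and a one-round randomized algorithm with bandwidth $O(\rho+\log n)$. We give a *deterministic* algorithm for $\mathcal G$-Strong-Rec with cost $\rho+O(\log n)$ (Theorem 1).

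Section 4 contains our main result, the trade-off between rounds and bandwidth. For every set of graphs, $R$ deterministic broadcast rounds with bandwidth
$$O\big(\rho+L^{1/(R+1)}+\log n\big)$$
solve $\mathcal G$-Weak-Rec. For $R\geq2$ they also solve $\mathcal G$-Strong-Rec (Theorem 2). Conversely, we construct a single explicit class, with $\rho=O(\log n)$ and $L=O(n\log n)$, on which every deterministic $R$-round broadcast algorithm has cost $\Omega((n\log n)^{1/(R+1)})$ (Theorem 3). At logarithmic bandwidth, this class takes one round with coins and $\Theta(\log n/\log\log n)$ rounds without them.

In Section 5 we return to the two main randomized algorithms of [11]. That paper asks whether two deterministic unicast rounds with bandwidth $O(L/n+\log n)$ always solve $\mathcal G$-Strong-Rec. They do not. For $\sqrt n\log^2n\le L\le n^2$, the worst-case bandwidth over classes of size at most $2^L$ is $\Theta((L^2/n)^{1/3})$ (Theorem 4). We also show that deterministic one-round strong reconstruction needs bandwidth $\Omega(\sqrt n\log n)$ for some hereditary class on which the randomized algorithm of [11] uses $O(\log n)$ (Theorem 5). The hard classes in Section 5 are not explicit.

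### 1.2 Related Work

The closest work is [11]. Besides the unicast results above, it gives a one-round randomized algorithm for hereditary classes with bandwidth $O(\max_{k\le n}\log|\mathcal G_k|/k+\log n)$. For arbitrary sets it gives deterministic broadcast algorithms with bandwidth $O(\sqrt{L\log n}+\log n)$, using one round for the weak problem and two for the strong one. Since $\rho\le\sqrt L$, Theorem 2 improves both of these deterministic bounds.

One-round algorithms for particular classes were known earlier: degenerate graphs [3], graphs with a forbidden subgraph [6] and cographs [8]. Reconstruction has since been used as a subroutine in the presence of Byzantine nodes [4]. For connectivity, $R$ deterministic broadcast rounds with bandwidth $O(n^{1/R}\log n)$ suffice [12].

Local entropy is a counting form of the Slepian–Wolf conditions [15], which also govern communication for omniscience [5]. Bauwens and Zimand [2] proved a one-shot version for many *randomized* senders with small overhead. We therefore claim no novelty for the first two parts of Theorem 1. For deterministic protocols between two parties, Orlitsky [14] showed that two messages are optimal up to a constant factor. Theorem 3 shows that the analogous statement fails for broadcast reconstruction, for every constant number of rounds. Worst-case protocols with several senders are also studied in [1], with the aim of minimizing the number of bits sent to a sink.

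The class in Theorem 3 is in the spirit of pointer chasing [13]. The lower bounds in Section 5 count algorithms, as do [6, 9] and the one-round bound of [11, Theorem 5]. The last of these concerns a set that need not be hereditary or closed under isomorphisms. Theorem 5 uses an idea of Hatami and Hatami [7]: take the hereditary closure of a limited number of sparse random graphs.

## 2 Preliminaries

### 2.1 Some Graph Terminology

Logarithms are in base 2. We assume $n\ge2$ and $|\mathcal G_n|\ge2$, since the other cases are trivial. A *class* is a set of graphs closed under isomorphisms. It is *hereditary* if it is also closed under induced subgraphs.

The *distance* $d(G,H)$ is the number of nodes $v$ with $G_v\neq H_v$. If $G$ and $H$ have the same rows outside $S$, they differ only on pairs inside $S$. Hence $|\mathcal F(G,S)|\le2^{|S|^2/2}$, which gives $L/n\le\rho\le\sqrt L$. For a hereditary class, $\rho\le\max_{k\le n}\log|\mathcal G_k|/k$.

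Local entropy does not increase when we pass to a subset. We mostly use it in the following form: *if the rows outside a set $T$ are prescribed, then at most $2^{\rho(\mathcal F)|T|}$ members of $\mathcal F$ have those rows.*

### 2.2 Deterministic Broadcast Algorithms

At any moment of a deterministic broadcast algorithm, the *candidates* are the members of $\mathcal G_n$ that would have produced the messages sent so far. Every node knows this set. If it becomes empty, the input is not in $\mathcal G$ and all nodes reject. We leave this case implicit.

When a lemma provides an object that depends only on the candidate set, all nodes take the lexicographically first such object. This needs no communication.

### 2.3 Fingerprints

A *$b$-bit fingerprint* is a tuple $h=(h_v)_{v\in[n]}$ of maps $h_v:\{0,1\}^n\to\{0,1\}^b$. We write $h(G)=(h_v(G_v))_{v\in[n]}$. The nodes can announce $h(G)$ in one broadcast round. A *fiber* of $h$ in $\mathcal F$ is a nonempty set consisting of all members of $\mathcal F$ with a given value of $h$. In a *random* fingerprint, all values $h_v(x)$ are independent and uniform.

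Let $G^0,\dots,G^t$ be graphs, and let $j_i$ be the number of nodes $v$ with $G^i_v\notin\{G^0_v,\dots,G^{i-1}_v\}$. For a random fingerprint,
$$\Pr[h(G^0)=\dots=h(G^t)]=2^{-b(j_1+\dots+j_t)}.\tag{1}$$

**Lemma 1.** *Let $k>0$ be a real number.*

*(a) If $|\mathcal F|\le2^\lambda$ and $bk\ge2\lambda$, there is a $b$-bit fingerprint such that any two graphs in the same fiber in $\mathcal F$ are at distance at most $k$.*

*(b) There is a fingerprint $h$ with $\lceil k/2+\log n\rceil+1$ bits such that $h(G)\ne h(H)$ for all graphs $G,H$ on $[n]$ with $0<d(G,H)\le k$.*

**Proof.** (a) There are fewer than $2^{2\lambda}$ pairs. Under a random fingerprint, a pair at distance more than $k$ collides with probability at most $2^{-bk}$.

(b) Let the $h_v$ be independent uniformly random $\mathbb F_2$-linear maps with $a=\lceil k/2+\log n\rceil+1$ output bits. Whether $h(G)=h(H)$ depends only on the symmetric difference of $G$ and $H$. A difference with exactly $j$ nonzero rows is mapped to zero with probability $2^{-aj}$. For $j\le k$ there are at most $n^j2^{jk/2}$ such differences. The failure probability is thus at most $\sum_{j=1}^n2^{-j}<1$. ∎

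## 3 Reconstructing Arbitrary Graph Classes by Broadcast

A random fingerprint with $O(\rho+\log n)$ bits isolates any given graph with high probability. A deterministic algorithm must also handle the inputs on which its fingerprint fails. The next lemma has a tail bound strong enough to control all inputs at once.

**Lemma 2.** *Let $G\in\mathcal F$, let $S$ be a set of $k\ge1$ nodes, and let $t\ge1$ be an integer. Suppose that $|\mathcal F(H,T)|\le Ka^{|T|}$ for all $H\in\mathcal F$ and $T\subseteq S$. For a random $b$-bit fingerprint $h$, let $X$ be the number of $H\in\mathcal F(G,S)$ with $h(H)=h(G)$. Then*
$$\Pr\big[X>K\,(2t+2a2^{-b})^k\big]\le2^{-kt}.$$

**Proof.** Put $G^0=G$. By (1), $\mathbb E[X^t]$ is the sum of $\prod_i2^{-bj_i}$ over all $G^1,\dots,G^t\in\mathcal F(G,S)$.

Fix $G^0,\dots,G^{i-1}$, and fix the set $T\subseteq S$ of nodes whose row in $G^i$ has not appeared before. Each node of $S\setminus T$ has at most $t$ possible rows. Once these are chosen, there are at most $Ka^{|T|}$ choices for $G^i$. Therefore
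$$\sum_{G^i}2^{-bj_i}\le\sum_{j=0}^k\binom kjt^{k-j}Ka^j2^{-bj}=K(t+a2^{-b})^k.$$
It follows that $\mathbb E[X^t]\le\big(K(t+a2^{-b})^k\big)^t$. Apply Markov's inequality to $X^t$. ∎

**Theorem 1.** *Let $\mathcal G$ be a set of graphs. In the broadcast model:*

1. *Every public-coin algorithm that solves $\mathcal G$-Weak-Rec with error at most $1/2$ has cost at least $\rho-1$.*
2. *A one-round private-coin algorithm solves $\mathcal G$-Strong-Rec with error at most $1/n$ and bandwidth $O(\rho+\log n)$.*
3. *A deterministic algorithm solves $\mathcal G$-Strong-Rec with cost $\rho+O(\log n)$.*

**Proof.** 1) Let $G$ and $S$ attain $\rho$, and let $v\in S$. Fix the coins so that $v$ answers correctly on at least half of $\mathcal G_n(G,S)$. On these inputs the rows outside $S$ are fixed. By induction on the rounds, the $|S|Rb$ bits sent by $S$ determine all messages. The row of $v$ takes at most $2^{|S|-1}$ values. Hence $2^{\rho|S|-1}\le2^{|S|Rb+|S|-1}$.

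2) We use the algorithm of [11, Theorem 1]. Take a prime $p$ between $2n^32^\rho$ and $4n^32^\rho$. Node $v$ broadcasts a uniform $t_v\in\mathbb F_p$ and the value $\sum_u(G_v)_u\,t_v^{u-1}$. For any input $G$, at most $(n2^\rho)^j$ members of $\mathcal G_n$ are at distance $j$ from $G$. Each of them matches the messages with probability at most $(n/p)^j$. So the probability that a member other than $G$ matches is at most $\sum_{j\ge1}(2n)^{-j}\le1/n$. The nodes output the first matching member, and reject if there is none.

3) For a real $s>0$, call $\mathcal F$ *$s$-tame* if there is a set $U$ of at most $s$ nodes such that all members of $\mathcal F$ have the same rows outside $U$, and
$$|\mathcal F(G,S)|\le(128s/|S|)^{|S|}\quad\text{for all }G\in\mathcal F\text{ and }\emptyset\ne S\subseteq U.$$
The algorithm first makes the candidate set $n^3$-tame. It then halves $s$ repeatedly, at a price of 36 bits per node each time.

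*First step.* Apply Lemma 2 to $\mathcal G_n$ with $K=1$, $a=2^\rho$, $b=\lceil\rho\rceil$ and $t=n^2$. There are fewer than $2^{n^2}$ pairs $(G,S)$. So there is a $\lceil\rho\rceil$-bit fingerprint each of whose fibers $\mathcal F$ satisfies
$$|\mathcal F(G,S)|\le(2n^2+2)^{|S|}\quad\text{for all }G\in\mathcal F\text{ and all }S.\tag{2}$$
The nodes broadcast it. The candidate set is now $n^3$-tame, with $U=[n]$.

*Halving step.* Suppose that the candidate set $\mathcal F$ is $s$-tame. The function $x\mapsto(128s/x)^x$ increases on $(0,s]$, so $|\mathcal F|\le2^{7s}$.

Let $S\subseteq U$ have size $k\geq1$. For $1\le j\le k$ we have $(k/j)^j\le\binom kj\le2^k$, and hence $(128s/j)^j\le2^k(128s/k)^j$. Thus Lemma 2 applies with
$$K=2^k,\qquad a=128s/k,\qquad b=7,\qquad t=\lceil9s/k\rceil\le10s/k.$$
It gives $X\le(44s/k)^k$ except with probability at most $2^{-9s}$. There are at most $2^{8s}$ pairs $(G,S)$, so one 7-bit fingerprint achieves this bound for all of them.

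The nodes broadcast this fingerprint. They also broadcast the 28-bit fingerprint given by Lemma 1(a) for $\lambda=7s$ and distance $s/2$. Let $H$ be the first remaining candidate. Each node then announces, with one bit, whether its row differs from its row in $H$. Let $U'$ be the set of nodes that say it does.

Every surviving candidate differs from $H$ exactly in the rows of $U'$. Hence $U'\subseteq U$ and $|U'|\le s/2$. Since $44s\le128(s/2)$, the new candidate set is $(s/2)$-tame.

*Last step.* After $\lfloor3\log n\rfloor+1$ halving steps we have $s<1$, so only one candidate is left. Each node announces whether its row agrees with this candidate. The nodes output it if all agree, and reject otherwise. Sending one bit per round, the cost is $\rho+O(\log n)$. ∎

## 4 Reconstructing Arbitrary Graph Classes in $R$ Rounds

### 4.1 Lists of Rows

We show that, once $b$ exceeds a constant multiple of $\rho+\log n$, one round divides the logarithm of the number of candidates by $b/8$. This factor does not depend on $\rho$. The reason is that all graphs in a fiber take almost all their rows from a small common supply.

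**Definition 1.** A *list system* $\Lambda$ assigns to each node $v$ a nonempty set $\Lambda_v\subseteq\{0,1\}^n$. Its *excess* is $e(\Lambda)=\sum_v(|\Lambda_v|-1)$. A row $G_v$ is *new* for $\Lambda$ if $G_v\notin\Lambda_v$.

**Lemma 3.** *Let $|\mathcal F|\le2^\lambda$ with $\lambda>0$, and let $b\ge\max\{8,\,4(\rho(\mathcal F)+\log n)\}$ be an integer. There is a $b$-bit fingerprint such that, for every fiber $\mathcal F'$ in $\mathcal F$:*

*(a) there is a list system of excess less than $4\lambda/b$ for which every member of $\mathcal F'$ has fewer than $16\lambda/b^2$ new rows;*

*(b) $|\mathcal F'|\le2^{8\lambda/b}$.*

**Proof.** Put $M=4\lambda/b$ and $k=4M/b=16\lambda/b^2$.

Let $\Lambda$ be a list system and let $0\le j\le n$ be an integer. To specify a member of $\mathcal F$ with at most $j$ new rows, choose $j$ nodes that include those with new rows. Then choose the other rows from the lists, and then one of at most $2^{\rho(\mathcal F)j}$ completions. Since $\prod_v|\Lambda_v|\le2^{e(\Lambda)}$, the number of such members is at most
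$$n^j\,2^{e(\Lambda)}\,2^{\rho(\mathcal F)j}\le2^{e(\Lambda)+bj/4}.\tag{3}$$

Call a sequence $G^0,\dots,G^t$ in $\mathcal F$, with $t\ge1$, a *chain* if the numbers $j_i$ in (1) satisfy
$$j_i\ge k\ \text{ for all }i,\qquad j_1+\dots+j_{t-1}<M\le j_1+\dots+j_t.$$
Since $bM/4=\lambda$, equation (1) shows that a random fingerprint is constant on a given chain with probability at most
$$2^{-\lambda}\prod_{i=1}^t2^{-3bj_i/4}.$$

Fix a proper initial segment $G^0,\dots,G^{i-1}$ of a chain. Its rows form a list system of excess $j_1+\dots+j_{i-1}<M$, for which $G^i$ has $j_i$ new rows. For $j\ge k$ we have $M\le bj/4$. So, by (3), the sum over all possible next graphs satisfies
$$\sum_{G^i}2^{-3bj_i/4}\le\sum_{j\ge k}2^{M-bj/2}\le\sum_{j\ge1}2^{-bj/4}\le\frac13.$$
There are at most $2^\lambda$ choices for $G^0$. The expected number of chains contained in a fiber is therefore at most $\sum_{t\ge1}3^{-t}<1$. Fix a fingerprint for which there is none.

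In a fiber $\mathcal F'$, start from any graph $G^0$. As long as possible, append a member of $\mathcal F'$ that has at least $k$ rows not seen so far at their nodes. The excess of the collected rows never reaches $M$, since that would produce a chain. When the process stops, these rows form the list system required in (a). By (3), $|\mathcal F'|\le2^{M+bk/4}=2^{2M}$, which is (b). ∎

### 4.2 The Algorithm

**Theorem 2.** *Let $\mathcal G$ be a set of graphs and let $R\ge1$. There is a deterministic $R$-round broadcast algorithm for $\mathcal G$-Weak-Rec with bandwidth $O(\rho+L^{1/(R+1)}+\log n)$. For $R\ge2$ the same holds for $\mathcal G$-Strong-Rec. The implicit constant is absolute.*

**Proof.** For $R=1$, the nodes broadcast both fingerprints of Lemma 1 with $k=\sqrt L$. Together these separate all members of $\mathcal G_n$, and they have $O(\sqrt L+\log n)$ bits.

For $R\ge2$, let $b=\lceil4(\rho+\log n)+8L^{1/(R+1)}\rceil$, so that $L\le(b/8)^{R+1}$. The algorithm is as follows.

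1. In each round $i=1,\dots,R-1$, the nodes broadcast the fingerprint given by Lemma 3 for the current candidate set and $\lambda=(b/8)^{R+2-i}$.
2. Let $\Lambda$ be the list system given by Lemma 3(a) for the fiber reached in round $R-1$.
3. In round $R$, node $v$ broadcasts the position of its row in $\Lambda_v$, or the symbol $*$ if its row is new. It also broadcasts the fingerprint of Lemma 1(b) for $k=b/32$.

By Lemma 3(b) and induction, the candidate set before round $i$ has size at most $2^\lambda$, so step 1 is well defined. In round $R-1$ we have $\lambda=(b/8)^3$. Hence $e(\Lambda)<b^2/128$, and every candidate has fewer than $b/32$ new rows. A position in a list takes $O(\log b)$ bits, so the bandwidth is $O(b)$.

If more than $b/32$ nodes send $*$, the input is not a candidate, and the nodes reject. Otherwise, consider two graphs on $[n]$, in $\mathcal G$ or not, that are consistent with the messages of step 3. They are at distance at most $b/32$ and have the same fingerprint, so they are equal. Every node thus learns the input and checks whether it belongs to $\mathcal G$. ∎

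### 4.3 Tightness of the Algorithm

**Theorem 3.** *There is an explicit class $\mathcal G$, with $\rho(\mathcal G_n)=O(\log n)$ and $\log|\mathcal G_n|=O(n\log n)$, such that every deterministic broadcast algorithm for $\mathcal G$-Weak-Rec with $R\geq1$ rounds and bandwidth $b\geq1$ satisfies*
$$Rb>\tfrac1{80}(n\log n)^{1/(R+1)}.$$

The graphs of this class are sequences of blocks. Each block encodes a key, which leaves at most two possible rows to each leaf of the next block. This keeps the local entropy small. An adversary will postpone choosing the key of block $i$ until the message functions of round $i$ are fixed.

**The construction.** Let $q=\lceil\log n\rceil$. Call a pair $(R,c)$ of positive integers *admissible* if $(80c)^{R+1}\le n\log n$. For such a pair, put
$$w=4c,\qquad m_i=4c\,(40c)^{R-i},\qquad\ell_i=10c\,m_i\qquad(1\le i\le R).$$
For $i<R$ we have $m_i=4\ell_{i+1}\ge160c^2$.

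For $1\le i\le R$, *block $i$* is a bipartite graph between $m_i$ *leaves* and $w$ *hubs*. Its *state* is the tuple $y\in\Omega_i=(\{0,1\}^w)^{m_i}$ that lists the neighborhoods of the leaves among the hubs.

A *key* for block $i$ is a string of $\ell_i$ bits. It is read as two vectors $p_v^0,p_v^1\in\{0,1\}^w$ for each leaf $v$, followed by two elements $\alpha,\beta$ of the field $\mathbb F_{2^{m_i}}$. This uses $(8c+2)m_i\le\ell_i$ bits, and the remaining bits are ignored. We identify the field with $\{0,1\}^{m_i}$.

A state $y$ *fits* the key if $y_v\in\{p^0_v,p^1_v\}$ for every leaf $v$. In that case define $z(y)\in\{0,1\}^{m_i}$ by setting $z(y)_v=0$ exactly when $y_v=p^0_v$. The map $z$ is injective on fitting states. If $i<R$, a fitting state $y$ *generates* a key for block $i+1$, namely the first $\ell_{i+1}$ bits of $\alpha z(y)+\beta$.

*Block 0* has $q$ hubs and $\lceil\ell_1/q\rceil$ leaves. Its set of states $\Omega_0$ is the set of keys for block 1, each written as a bipartite adjacency matrix padded with zeros. A state of block 0 generates the key that it spells out.

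There are also $q$ *markers*. The other nodes are numbered $1,\dots,n-q$, and node $v$ is adjacent to the $j$-th marker exactly when the $j$-th binary digit of $v$ is 1. The blocks occupy fixed disjoint sets of these nodes, and there are no other edges.

To see that there is enough room, let $x=4(40c)^R$. Then $\log x\le8Rc$, so $x\log x\le(80c)^{R+1}\le n\log n$, and hence $x\le n$. Blocks $1,\dots,R$ have at most $4m_1=x/10$ nodes in total. Also $\ell_1=c(40c)^R\le(n\log n)/160$, so block 0 and the markers have at most $n/160+2q+1$ nodes. Admissibility forces $n>600$, so the total is less than $n$.

A sequence of states $(y^0,\dots,y^R)$ is *valid* if, successively for $i=1,\dots,R$, the state $y^i$ fits the key generated by $y^{i-1}$. Let $\mathcal F_{R,c}$ be the set of graphs given by valid sequences. The class $\mathcal G_n$ consists of all isomorphic copies of members of $\mathcal F_{R,c}$, over all admissible pairs.

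**A potential for the adversary.** The hubs of a block jointly see its whole state, so the states consistent with the messages need not form a product set. For a nonempty $Y\subseteq\Omega_i$, let $\operatorname{box}(Y)=\prod_v\{y_v:y\in Y\}$, and put
$$\Psi(Y)=\frac{|Y|}{|\operatorname{box}(Y)|^{1-1/w}}.$$
In particular, $\Psi(\Omega_i)=2^{m_i}$.

**Lemma 4.** *Let $1\le i<R$ and $\emptyset\ne Y\subseteq\Omega_i$.*

*(a) Suppose that each node of block $i$ sends a $b$-bit function of its row. Then all these messages are constant on some nonempty $Y'\subseteq Y$ with $\Psi(Y')\ge2^{-bm_i/w-bw}\,\Psi(Y)$.*

*(b) If $\Psi(Y)\ge2^{m_i/2}$, there is a key for block $i$ such that the states of $Y$ fitting it generate every key for block $i+1$.*

**Proof.** Write $A=\operatorname{box}(Y)=\prod_vA_v$.

(a) The messages of the leaves partition $A$ into at most $2^{bm_i}$ nonempty product sets $B$. By concavity,
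$$\sum_B|B|^{1-1/w}\le2^{bm_i/w}|A|^{1-1/w}.$$
Since $\sum_B|Y\cap B|=|Y|$, some $B$ satisfies $|Y\cap B|/|B|^{1-1/w}\ge2^{-bm_i/w}\Psi(Y)$. The hubs send $bw$ bits in total. Let $Y'$ be a largest subset of $Y\cap B$ on which these bits are constant. Then $|Y'|\ge2^{-bw}|Y\cap B|$ and $\operatorname{box}(Y')\subseteq B$, which proves (a).

(b) Independently for each leaf $v$, choose a uniformly random subset $P_v\subseteq A_v$ of size $\min\{2,|A_v|\}$. This size is at least $|A_v|^{1/w}$, because $|A_v|\le2^w$. So each $y\in Y$ lies in $\prod_vP_v$ with probability at least $|A|^{1/w-1}$. Fix a choice for which $Z=Y\cap\prod_vP_v$ has size at least $\Psi(Y)$, and let $\{p_v^0,p_v^1\}=P_v$.

Write $\ell=\ell_{i+1}$, so that $|Z|\ge2^{2\ell}$. For uniformly random $\alpha$ and $\beta$, the keys generated by the states in $Z$ are uniform and pairwise independent. By Chebyshev's inequality, a given key is missed with probability less than $2^\ell/|Z|\le2^{-\ell}$. Hence some choice of $\alpha$ and $\beta$ misses none of the $2^\ell$ keys. ∎

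**Proof of Theorem 3.** *Local entropy.* Fix $G\in\mathcal G_n$ and a set $S$ of $s\geq1$ nodes. If $s\le q$, then $|\mathcal G_n(G,S)|\le2^{s^2/2}\le2^{qs}$.

Suppose that $s>q$. Each $H\in\mathcal G_n(G,S)$ is the image of some $H'\in\mathcal F_{R,c}$ under a permutation $\pi$. We describe $H$ in two stages.

First give the pair $(R,c)$, the images of the markers, and the restriction of $\pi^{-1}$ to $S$. There are at most $n^{2+q+s}$ choices. The row of every other node is known from $G$, and its adjacencies to the markers spell out its preimage. So $\pi$ is determined, and so are the rows of $H'$ outside $\pi^{-1}(S)$.

Next, for each leaf in $\pi^{-1}(S)$, give its $q$ adjacencies to the hubs if it lies in block 0, and its bit of $z$ otherwise. There are at most $2^{qs}$ choices. These data determine the state of block 0, hence the key of block 1, hence the state of block 1, and so on.

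Thus $|\mathcal G_n(G,S)|\le n^{2+q+s}2^{qs}\le2^{5qs}$. It follows that $\rho(\mathcal G_n)\le5q$ and $\log|\mathcal G_n|\le5qn$.

*Lower bound.* Suppose that an algorithm violates the stated inequality. Then $(R,c)$ is admissible for $c=Rb$. Extend the message functions arbitrarily to all rows and histories.

We maintain sets $Y_j\subseteq\Omega_j$ for $0\le j\le R$, initially $Y_j=\Omega_j$. After $i$ rounds we will have chosen keys $\kappa_1,\dots,\kappa_i$ for blocks $1,\dots,i$, and the following will hold.

1. All graphs in $Y_0\times\dots\times Y_R$ produce the same messages in the first $i$ rounds.
2. For $1\le j\le i$, the set $Y_{j-1}$ consists of one state, this state generates $\kappa_j$, and every state of $Y_j$ fits $\kappa_j$.
3. If $i<R$, the states of $Y_i$ generate every key for block $i+1$.

These properties hold for $i=0$. Suppose that they hold for some $i<R$. By property 1, the message of each node in round $i+1$ is a function of its row alone. Nodes outside the blocks have fixed rows.

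For each $j$ with $i<j<R$, shrink $Y_j$ using Lemma 4(a). Replace $Y_R$ by a largest subset on which the messages of block $R$ are constant. So far these sets have been changed only by such operations, at most $R$ times each. Therefore, for $i<j<R$,
$$\log\Psi(Y_j)\ge m_j-\frac{cm_j}{w}-cw=\frac{3m_j}4-4c^2\ge\frac{m_j}2.$$
Block $R$ has $2^{16c^2}$ states and $8c$ nodes, so $|Y_R|\ge2^{16c^2-8c^2}\ge2$.

If $i+1<R$, let $\kappa_{i+1}$ be the key given by Lemma 4(b) for $Y_{i+1}$. If $i+1=R$, choose a key that two distinct states of $Y_R$ fit. In both cases, delete from $Y_{i+1}$ the states that do not fit $\kappa_{i+1}$. Finally, use property 3 to replace $Y_i$ by a single state that generates $\kappa_{i+1}$. All messages of round $i+1$ are now constant, and the three properties hold for $i+1$.

After round $R$ we have two distinct members of $\mathcal F_{R,c}$ that produce the same messages. A marker has the same row in both, so it gives the same output on both. This is a contradiction. ∎

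For every fixed $R$, Theorems 2 and 3 show that the optimal deterministic bandwidth for weak reconstruction of this class is $\Theta((n\log n)^{1/(R+1)})$. The same holds for strong reconstruction when $R\ge2$. At the usual logarithmic bandwidth we obtain the following.

**Corollary 1.** *For every set of graphs $\mathcal G$, a deterministic broadcast algorithm with bandwidth $\lceil\log n\rceil$ solves $\mathcal G$-Strong-Rec in*
$$\frac{\rho}{\log n}+O\!\left(\frac{\log n}{\log\log n}\right)$$
*rounds. For the class of Theorem 3, deterministic broadcast algorithms with polylogarithmic bandwidth need $\Omega(\log n/\log\log n)$ rounds, even for $\mathcal G$-Weak-Rec.*

**Proof.** Broadcast the $\lceil\rho\rceil$-bit fingerprint satisfying (2). The candidate set then has local entropy $O(\log n)$ and size at most $2^{n^2}$. Apply Theorem 2 to it with $R=\lceil2\log n/\log\log n\rceil$. The bandwidth is $O(\log n)$, so each round can be split into a constant number of rounds of bandwidth $\lceil\log n\rceil$. The lower bound follows from $(80Rb)^{R+1}>n$. ∎

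## 5 Revisiting Strong Reconstruction in One and Two Rounds

We now work in the unicast model. The *view* of a node consists of its row and all the messages it receives. Suppose that, in a deterministic algorithm, some node has the same view on $G\in\mathcal G$ and on another graph $H$. Then the algorithm does not solve $\mathcal G$-Strong-Rec, whether or not $H\in\mathcal G$. Both lower bounds in this section combine this observation with the next lemma.

**Lemma 5.** *Let $\mathcal U$ be a finite nonempty set of graphs. Let $\Phi$ be a set of at most $2^D$ maps on $\mathcal U$, each taking at most $|\mathcal U|/2$ values. There is a set $\mathcal F\subseteq\mathcal U$ with $|\mathcal F|\le D+1$ such that every $\varphi\in\Phi$ satisfies $\varphi(G)=\varphi(H)$ for some $G\in\mathcal F$ and $H\in\mathcal U\setminus\{G\}$.*

**Proof.** For a fixed $\varphi$, at most half of the graphs in $\mathcal U$ are the only preimage of their value. Draw $\lfloor D\rfloor+1$ graphs independently and uniformly. They all have this property with probability less than $2^{-D}$. Take a union bound over $\Phi$. ∎

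### 5.1 Arbitrary Graph Classes in Two Rounds

We use the following result [11, Theorem 2(1)]: *for every set $\mathcal F$ of graphs on $[n]$, a deterministic two-round unicast algorithm solves $\mathcal F$-Weak-Rec with bandwidth $O(\log|\mathcal F|/n+\log n)$.*

**Theorem 4.** *In the unicast model:*

1. *For every set of graphs $\mathcal G$, a deterministic two-round algorithm solves $\mathcal G$-Strong-Rec with bandwidth $O((L^2/n)^{1/3}+\log n)$.*
2. *Let $\lambda=\lambda(n)$ satisfy $\sqrt n\log^2n\le\lambda\le n^2$. There is a class $\mathcal G$ with $|\mathcal G_n|\le2^\lambda$ for which every deterministic two-round algorithm solving $\mathcal G$-Strong-Rec has bandwidth $\Omega((\lambda^2/n)^{1/3})$.*

**Proof.** 1) The nodes check that the input is close to $\mathcal G_n$, and in parallel they reconstruct it under that promise. Let $b=12+\lceil(L^2/n)^{1/3}\rceil$ and $k=2L/b$. Let $\mathcal F^+$ be the set of graphs on $[n]$ within distance $k$ of some member of $\mathcal G_n$. From $L^2\le nb^3$ and $L\le n^2$ we get $k^2\le4nb$ and $L\le nb$. Hence
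$$\log|\mathcal F^+|\le L+n+k^2/2=O(nb).$$

Take independent random $b$-bit fingerprints $h^1,\dots,h^n$. Say that $G$ *passes at $u$* if $h^u(G)=h^u(H)$ for some $H\in\mathcal G_n$. If $G$ is at distance $d>k$ from $\mathcal G_n$, it passes at every node with probability at most
$$(2^{L-bd})^n\le2^{-bdn/2}.$$
The number of graphs at this distance is at most $2^Ln^d2^{d^2/2}\le2^{bd/2+2dn}$. Since $b\ge12$ and $n\ge2$, the product of the two bounds is at most $2^{-dn}$. The sum over $d\geq 1$ is less than 1. So we can fix the fingerprints so that only members of $\mathcal F^+$ pass at every node.

In the first round, node $v$ sends $h^u_v(G_v)$ to node $u$. In the second round, node $u$ tells everyone whether $G$ passes at $u$. In parallel, the nodes run the algorithm of [11] for $\mathcal F^+$-Weak-Rec. If $G$ fails at some node, then $G\notin\mathcal G$ and all nodes reject. Otherwise $G\in\mathcal F^+$, so every node has learned $G$ and can test membership in $\mathcal G$.

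2) Let $b=\lfloor\gamma(\lambda^2/n)^{1/3}\rfloor$ for a small constant $\gamma\le1/16$, and let $m=\lceil3\sqrt{nb}\rceil$. For large $n$ we have $b\ge\log n$ and $m<n$. Let $\mathcal U$ be the set of graphs on $[n]$ all of whose edges lie inside $[m]$. Then $|\mathcal U|\ge2^{3nb}$.

A deterministic two-round algorithm with bandwidth $b$ defines a map from $\mathcal U$ to the views of node $n$. This node is isolated, so the map takes at most $2^{2nb}\le|\mathcal U|/2$ values.

We count these maps. On $\mathcal U$, each node has at most $2^m$ possible rows. So all first-round messages are specified by a table of at most $n^2b\,2^m$ bits. The first-round messages of the nodes outside $[m]$ do not depend on the input. Hence the second-round message from any node to node $n$ is a function of its row and of at most $mb$ bits received from $[m]$. These functions are specified by at most $nb\,2^{m+mb}$ bits. There are thus at most $2^D$ maps, where $D=2n^2b\,2^{m(b+1)}$.

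Take $\mathcal F$ from Lemma 5, and let $\mathcal G_n$ be its closure under isomorphisms. No deterministic two-round algorithm with bandwidth at most $b$ solves $\mathcal G$-Strong-Rec. Each member of $\mathcal U$ has at most $n^m\le2^{mb}$ isomorphic copies on $[n]$, so
$$\log|\mathcal G_n|=O(mb)=O\big(\sqrt{nb^3}\big)=O(\gamma^{3/2}\lambda).$$
This is at most $\lambda$ when $\gamma$ is small enough. ∎

For classes of size $2^{O(n\log n)}$, strong reconstruction in two deterministic rounds therefore has worst-case bandwidth $\Theta((n\log^2n)^{1/3})$. By [11], either a third round or private coins bring this down to $O(\log n)$.

### 5.2 Hereditary Graph Classes in One Round

**Theorem 5.** *There is a hereditary class $\mathcal G$ with $|\mathcal G_n|=2^{O(n\log n)}$ for which every deterministic one-round algorithm solving $\mathcal G$-Strong-Rec has bandwidth $\Omega(\sqrt n\log n)$.*

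**Proof.** Let $\Delta=\sqrt n\log n$. For every large $n$ there is a graph $\Gamma_n$ on $[n]$ with the following properties.

- (i) It has maximum degree at most $2\Delta$ and at least $n\Delta/4$ edges.
- (ii) Any $k\le n^{1/4}$ nodes span at most $6k$ edges.
- (iii) Any $k\le\sqrt n$ nodes span at most $3k\log n$ edges.

To see this, include each edge independently with probability $p=\Delta/n$. Property (i) holds with high probability by Chernoff's bound. The probability that some $k$ nodes span at least $t$ edges is at most $n^k(ek^2p/(2t))^t$. For $k\le n^{1/4}$ and $t=6k$, this is at most $(n^{-1/2}\log^6n)^k$. For $k\le\sqrt n$ and $t=\lceil3k\log n\rceil$, it is at most $n^{-2k}$. Both bounds sum to $o(1)$ over $k\ge1$.

Let $\mathcal U$ be the set of spanning subgraphs of $\Gamma_n$, and let $b=\lfloor\Delta/8\rfloor$. In a one-round algorithm with bandwidth $b$, node $n$ has at most $2^{n(b+1)}\le|\mathcal U|/2$ views. Each node has at most $2^{2\Delta}$ possible rows on $\mathcal U$. So there are at most $2^D$ view maps, where $D=nb\,2^{2\Delta}$. Lemma 5 gives a set $\mathcal F^{(n)}\subseteq\mathcal U$ of size $2^{O(\Delta)}$.

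Let $\mathcal G$ consist of all graphs isomorphic to an induced subgraph of a member of some $\mathcal F^{(n)}$. This class is hereditary. It contains $\mathcal F^{(n)}$, so the lower bound holds for all large $n$.

It remains to count the members of $\mathcal G$ on $[k]$. Those that come from some $n\ge k^4$ have at most $6k$ edges by (ii), so there are $2^{O(k\log k)}$ of them. For the others, there are fewer than $k^4$ choices of $n$, and at most $n^k\le k^{4k}$ embeddings of $[k]$ into $[n]$. Fix these choices. If $k\le\sqrt n$, then (iii) leaves at most $2^{3k\log n}$ graphs. If $k>\sqrt n$, there are at most $|\mathcal F^{(n)}|=2^{O(k\log n)}$ graphs. Since $\log n\le4\log k$, the total is $2^{O(k\log k)}$. ∎

**Remark 1.** A second round removes this obstacle. In a hereditary class, the pairs of members at distance $j$ have at most $n^j|\mathcal G_j|^2$ distinct symmetric differences. The proof of Lemma 1(b) then gives a fingerprint with $O(\max_{k\le n}\log|\mathcal G_k|/k+\log n)$ bits that is injective on $\mathcal G_n$. This solves the weak problem in one deterministic round, and one further bit per node verifies the candidate. In particular, the class in Theorem 3 cannot be made hereditary.

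## 6 Discussion

For broadcast reconstruction, coins save at most $O(\log n)$ bits per node on every class. They can, however, replace $\Theta(\log n/\log\log n)$ rounds by one. With $R$ deterministic rounds, the price of giving them up is an additive $O(L^{1/(R+1)})$ on top of the randomized bandwidth $O(\rho+\log n)$, and the exponent is optimal for every fixed $R$.

Our algorithms find their fingerprints and decode by exhaustive search. We do not know whether the same trade-off can be achieved with efficient local computation for broad families of classes. We also do not know the best additive term in Theorem 1(3).

Finally, the class in Theorem 5 is obtained by sampling. It would be interesting to know whether its bound is the largest possible for hereditary classes of size $2^{O(n\log n)}$.
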